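# Convergence Analysis of Deep ReLU Networks with Identity Mapping: Easy with Centering, Hard without

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan proved that SGD learns a two-layer ReLU network whose weight matrix is close to the identity, and asked for an extension to many layers. We show that the answer depends on whether the activations are centered.

Suppose each layer subtracts its mean, as in mean-only batch normalization. Then projected SGD, started from zero residual weights, recovers every layer of a teacher of width $d$ and depth $L$. It uses $d^2\,\mathrm{poly}(L,\log d)\log(1/\varepsilon)$ Gaussian examples, each with one real label. The residual matrices may have spectral norm $1/\mathrm{poly}(L,\log d)$, subject to a balance condition that random teachers satisfy.

Without centering, and assuming local pseudorandom generators, no polynomial time algorithm learns networks with the same constraints on the weights. This holds already with four hidden layers, and even when every layer is within $d^{-0.49}$ of the identity.

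Our main tool is a Poincaré inequality for functions that jump when a ReLU switches.

## 1 Introduction

Deep networks in practical use nearly always contain both identity mappings and normalization. Li and Yuan [LY17] gave a reason for the first ingredient. They studied a sum of $d$ ReLUs with Gaussian input and weight matrix $I+W$, and showed that SGD finds any teacher whose residual $W^*$ has small spectral norm. They also observed that a stack of five such layers trains well from $W=0$, and posed the analysis of multiple layers as an open problem.

We study the network

$$h_0=x,\qquad z_l=(I+W_l)h_{l-1},\qquad h_l=\sigma(z_l)-\mu_l,\qquad f(x,\theta)=\langle a,h_L\rangle. \tag{1}$$

Here $x\sim\mathcal N(0,I_d)$, $\sigma$ is the ReLU, and $\theta=(W_1,\dots,W_L,a)$. There are two versions.

- The **plain** network has $\mu_l=0$. It stacks the layer of [LY17] unchanged.
- The **centered** network has $\mu_l=\mathbb E\,\sigma(z_l)$. This is mean-only batch normalization [IS15, SK16].

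For the plain network the hoped-for extension is false, under a standard cryptographic assumption. For the centered network it is true: SGD trains all layers together, with a cost polynomial in the depth. Its number of labels matches the number of parameters up to $\mathrm{poly}(L,\log d)$.

Both results come from the mean of the ReLU. In [LY17], the potential that drives the first phase of training is, up to a constant factor, the gap between the teacher's and the student's mean output. With more layers, the mean activation is a vector of length about $\sqrt d$ that enters the next weight matrix. A tiny matrix can turn it into a large bias, erase some coordinates, and run a hard computation on them. Centering removes this possibility. It also moves the kinks of successive ReLUs apart, which lets a scalar label tell the layers apart.

### Related Work

**Identity mappings.** Hardt and Ma [HM17] and Bartlett, Helmbold and Long [BHL18] analyze deep *linear* residual networks near the identity. Bartlett, Evans and Long [BEL18] allow nonlinear layers, but take gradients in function space. Our plan of proving one point convexity by comparison with the identity network comes from [LY17].

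**Learning.** Positive sums of ReLUs are now learnable in polynomial time under Gaussian input [DDWZ26, Zhe26]. For deeper ReLU networks, the algorithm of [CKM21] is exponential in the network size, and that of [DSV23b] for random networks is polynomial only at fixed accuracy. Tian [Tia20] shows specialization of the lowest layer when all gradients are small. Other deep guarantees concern quadratic activations [AL23], layerwise training on hierarchies of labels [Dan26], or polynomial networks with queries [TCDF26]. Kernel regime analyses such as [ALS19] fit a sample with a very wide student and do not recover a teacher. We know of no published result in which SGD recovers a dense ReLU teacher of unbounded depth from scalar labels.

**Hardness.** General ReLU networks are hard to learn under Gaussian input [DV21, CGKM22]. The closest result is [DSV23a], where all singular values are at least $1/\mathrm{poly}(d)$. In ours they are all $1+o(1)$, and there are no biases. We take from [DV21] the encoding of hyperedges by Gaussian coordinates and the outline of the reduction.

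**Tools.** Poincaré inequalities with jump terms are familiar for finite elements in low dimension [Bre03]. We pass from variance to concentration as in [GM83]. Our linearization estimate is a tangential cone condition in the sense of [HNS95].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\mathbf 1$ for the all one vector. Put $A_l=I+W_l$. The parameters range over the convex set

$$\mathcal B_\gamma=\{\theta:\ \mathrm{diag}(W_l)=0,\ \|W_l\|_2\le\gamma\text{ for all }l,\ \|a-\mathbf 1\|_\infty\le\gamma\}.$$

The zero diagonal only removes the scaling symmetry of the ReLU, since positive diagonal factors can be pushed up into $a$.

A *gate* is a pair $g=(l,i)$, with value $D_g=\mathbb 1[z_{l,i}>0]$. Let $D_l$ be the diagonal matrix of the gates in layer $l$. The backpropagated vectors are $b_L=D_La$ and $b_l=D_lA_{l+1}^\top b_{l+1}$.

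**Definition 2.1.** *A parameter $\theta\in\mathcal B_\gamma$ is* balanced *if $\|W_l^\top\mathbb E b_l\|_\infty\le\gamma$ for $2\le l\le L$.*

The entries of $W_l^\top\mathbb Eb_l$ always have root mean square $O(\gamma)$, so this is a delocalization condition.

For the centered network, gradients pass through the means. The derivative in a direction $(\Delta_1,\dots,\Delta_L,\dot a)$, with $\mathrm{diag}(\Delta_l)=0$, is given by $\dot h_0=0$ and

$$\dot z_l=\Delta_lh_{l-1}+A_l\dot h_{l-1},\quad \dot\mu_l=\mathbb E[D_l\dot z_l],\quad \dot h_l=D_l\dot z_l-\dot\mu_l,\quad \dot f=\langle\dot a,h_L\rangle+\langle a,\dot h_L\rangle. \tag{2}$$

We take (2) as the definition of $\nabla_\theta f$. Along any segment of parameters it is the true derivative almost everywhere, by the chain rule for $\sigma$ and Fubini's theorem. Given a teacher $\theta^*$, let

$$\mathsf R(\theta)=\tfrac12\mathbb E\,(f(x,\theta)-f(x,\theta^*))^2,\qquad G(x,\theta)=(f(x,\theta)-f(x,\theta^*))\nabla_\theta f(x,\theta).$$

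Each SGD step draws one labeled example. It also generates $m$ unlabeled Gaussian inputs, whose average replaces $\mathbb E$ in the student's (1) and (2). With $\hat G_t$ the resulting gradient and $\Pi$ the Euclidean projection onto $\mathcal B_\gamma$, the update is

$$\theta_{t+1}=\Pi(\theta_t-\eta\hat G_t).$$

The lower bound uses the following assumption from [DV21].

**Assumption 2.2** (Local pseudorandom generators). *For every $c>1$ there are $k$ and $\mathsf P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $s\in\{0,1\}^n$ and $n^c$ independent uniform $k$-tuples $S$ of distinct elements of $[n]$. Given the tuples, no polynomial time algorithm distinguishes the bits $\mathsf P(s_S)$ from independent fair bits with advantage above $1/3$.*

## 3 Main Theorem

**Theorem 3.1** (Main Theorem). *There are absolute constants $C_0,C,d_0$ such that the following holds. Let $d\ge d_0$, $L\le d$, $\Lambda=(L\log d)^2$ and $\gamma=\Lambda^{-C_0}$. Let the teacher be a centered network with balanced $\theta^*\in\mathcal B_\gamma$. For $0<\varepsilon<1$, take*

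$$\eta=\Lambda^{-C}d^{-2},\qquad m\ge(d/\varepsilon)^C,\qquad T\ge\Lambda^{2C}d^2\log(d/\varepsilon).$$

*Then from every $\theta_0\in\mathcal B_\gamma$, including $W_l=0$ and $a=\mathbf 1$,*

$$\mathbb E\big[\,|\theta_T-\theta^*|^2+\mathsf R(\theta_T)\big]\le\varepsilon.$$

**Theorem 3.2** (Hardness without centering). *Suppose Assumption 2.2 holds. Fix $L\ge4$, $0<\alpha<1/2$, and an efficiently computable radius $\gamma=\gamma(d)\in[d^{-1/2+\alpha},1/10]$. No $\mathrm{poly}(d)$ time algorithm learns every plain network with balanced $\theta^*\in\mathcal B_\gamma$ to mean squared error $\gamma^4d^{-\alpha}$ with probability $0.9$. The labels are noiseless, and the algorithm may output any efficiently evaluable function.*

*If the teacher need not be balanced, the same holds for error $\gamma^6d^{1-\alpha}$.*

**Lemma 3.3.** *In the setting of Theorem 3.1, fix $a^*$ with $\|a^*-\mathbf 1\|_\infty\le\gamma$, and draw the off-diagonal entries of the $W_l^*$ independently from $\mathcal N(0,\gamma^4/d)$. With probability at least $1-1/d$, $\theta^*$ lies in $\mathcal B_\gamma$ and is balanced.*

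**Remarks.** For fixed $L\ge 4$, the radius of Theorem 3.1 is allowed in Theorem 3.2. The two theorems then differ only in the term $\mu_l$ of (1). Balance is required of the teacher alone, and the iterates may violate it. As in [LY17], the radius is in spectral norm, so each layer may have to move a Frobenius distance of $\gamma\sqrt d$. Unlike [LY17], we project the iterates, and our radius shrinks polylogarithmically in $d$.

Theorem 3.1 follows from two statements, proved under its hypotheses in Appendices C and F.

**Theorem 3.4** (One point convexity). *For every $\theta\in\mathcal B_\gamma$,*

$$\langle\mathbb EG(x,\theta),\theta-\theta^*\rangle\ \ge\ \mathsf R(\theta)\ \ge\ \Lambda^{-O(1)}|\theta-\theta^*|^2.$$

**Lemma 3.5.** *For every $\theta\in\mathcal B_\gamma$ we have $\mathsf R(\theta)\le d^{O(1)}|\theta-\theta^*|^2$, and*

$$\mathbb E|G|^2\le\Lambda^{O(1)}d^2\,\mathsf R(\theta),\qquad \mathbb E|\hat G-G|^2\le d^{O(1)}m^{-1/16}+d^{-\omega(1)}|\theta-\theta^*|^2.$$

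*Proof for Theorem 3.1.* Condition on $\theta_t$. Put $r=|\theta_t-\theta^*|$ and $\rho^2=\mathbb E|\hat G-G|^2$. Projection does not increase the distance to $\theta^*$, so

$$\mathbb E|\theta_{t+1}-\theta^*|^2\le r^2-2\eta\mathsf R+2\eta\rho r+2\eta^2(\Lambda^{O(1)}d^2\mathsf R+\rho^2)\le(1-\eta\Lambda^{-O(1)})r^2+\eta\, d^{O(1)}m^{-1/16}.$$

The implied exponents do not depend on $C$. Iterate from $|\theta_0-\theta^*|^2\le d$ and take $C$ large. The bound on $\mathsf R$ follows from Lemma 3.5. □

## 4 Overview of the Proofs

**General picture.** At $W=0$ each coordinate is processed separately. In the plain network every layer then computes $\sigma(x_i)$. In the centered network, layer $l$ computes $\sigma(x_i-t_l)$ minus a constant, where $t_1<t_2<\cdots$. These functions are linearly independent, so perturbations of different layers cannot cancel. We show that along the whole segment from $\theta^*$ to $\theta$, the derivative $\dot f$ stays within ten percent of one explicit function built from them.

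**Technical difficulty: the label is a scalar.** The derivative $\dot f$ is a sum of $d$ dependent terms, and the triangle inequality would lose $\sqrt d$. The Gaussian Poincaré inequality avoids such losses for smooth functions. But $\dot f$ jumps whenever a gate switches.

**Geometric lemma.** We show that the linear regions of the network are thick. From a typical point on the boundary of one gate, we can walk a distance $\Lambda^{-O(1)}$ without switching any other gate. A generic direction would switch many of them. The walk turns surface integrals into volume integrals, and this gives a Poincaré inequality with jumps.

**Technical difficulty: the backward mean.** Centering the forward pass does not center $b_l$, and the student's $W_l^\top\mathbb Eb_l$ may have entries as large as $\gamma\sqrt d$. We replace this vector by the teacher's. The difference is controlled by vectors $v_l$ that the loss itself penalizes. They are the deep analogue of the auxiliary variable $s$ in [LY17].

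## 5 Discussions

Closeness to the identity does not by itself make a deep ReLU network learnable, while closeness together with centering does for balanced teachers. Several questions remain. We do not know whether the projection or the balance condition can be removed from Theorem 3.1, or whether its radius can be made independent of $d$. Plain networks with two or three hidden layers are not covered by Theorem 3.2. That theorem also concerns worst case teachers, so it leaves random plain teachers open.

## A Plan of the Proofs and Conventions

Appendix B describes the forward pass. Appendix C derives Theorem 3.4 from five lemmas. These are proved in Appendix E, using the geometry of Appendix D. Appendix F proves Lemmas 3.3 and 3.5. Appendix G proves Theorem 3.2 and can be read on its own.

In Appendices B–F the network is centered and $d$ is large. We use the following conventions.

- $K$ is a quantity bounded by a fixed power of $\Lambda$ that **does not depend on $C_0$**. It may change between lines. $X\lesssim Y$ means $X\le KY$. We choose $C_0$ last, so that $K\sqrt\gamma\le1/100$ for every $K$ that occurs.
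- A number is *negligible* if it is at most $d^{O(L)}e^{-\Lambda}$. Any fixed positive power of such a number is $d^{-\omega(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with negligible probability.
- A function is *tame* if it is bounded by $d^{O(1)}(1+|x|)^{O(1)}$. Its integral over an event of probability $q$ is then at most $d^{O(1)}(q+e^{-\Lambda})$. So for tame functions, bounds of size at least $d^{-O(1)}$ that hold w.o.p. also hold in $L^2$, up to a factor 2. When an expression is linear in a vector or matrix, we normalize that vector or matrix first.
- $\tilde F=F-\mathbb EF$ and $\mathrm{sd}\,F=\|\tilde F\|_{L^2}$. The standard Gaussian density is $\varphi$.

In our inductions over layers, each step multiplies the failure probability by $d^{O(1)}$. The factor $d^{O(L)}$ allows for this.

We use Gaussian concentration and the Gaussian Poincaré inequality. We also use the standard bound

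$$\mathbb E(\delta U)^2\le\mathbb E|U|^2+\mathbb E|\nabla U|^2,\qquad\text{where }\ \delta U=\langle x,U\rangle-\mathrm{div}\,U. \tag{3}$$

## B The Forward Pass

A superscript $0$ refers to the network with all $W_l=0$. With $X\sim\mathcal N(0,1)$, define

$$t_1=0,\quad \mu_l^0=\mathbb E\sigma(X-t_l),\quad t_{l+1}=t_l+\mu^0_l,\quad \phi_0(t)=t,\quad \phi_l(t)=\sigma(t-t_l)-\mu^0_l.$$

By induction, $h^0_{l,i}=\phi_l(x_i)$. Put $\tau=\mu_L^0/10$. Consecutive thresholds are at least $10\tau$ apart, and

$$z^0_{l,i}\text{ has the sign of }x_i-t_l,\qquad |z^0_{l,i}|\ge\min(|x_i-t_l|,10\tau). \tag{4}$$

**Lemma B.1.** *$1/\varphi(t_{L+1})\le2L+3$ and $1/\tau\lesssim1$.*

*Proof.* Mills' inequality gives $\mu_l^0\le\varphi(t_l)/(1+t_l^2)$, so $(t_{l+1}^2-t_l^2)/2\le\varphi(t_l)$. Hence

$$1/\varphi(t_{l+1})\le e^{\varphi(t_l)}/\varphi(t_l)\le1/\varphi(t_l)+2.$$

Also $\mu_L^0\ge\Pr(X>t_L+1)\ge\varphi(t_L+2)=\Omega(\varphi(t_L)^2)$. □

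Now let $\theta\in\mathcal B_\gamma$. Any product of gate matrices and at most $L$ of the $A_l$ has spectral norm at most 2. It is within $2L\gamma$ of the product of its gate matrices alone. In particular, $h_l$ and $z_l$ are 2-Lipschitz, and they have mean zero.

The next lemma says that errors add across layers and do not multiply.

**Lemma B.2.** *Let real random variables satisfy $H_0=0$, $Z_k=H_{k-1}+Y_k$ and $H_k=Z'_k-\mathbb EZ'_k$, where $|Z'_k|\le|Z_k|$. Suppose $|Y_k|\le y$ for all $k\le l$, both w.o.p. and in $L^2$. Then $|Z_l|,|H_l|\le2L^2y$ w.o.p.*

*Proof.* Centering contracts $L^2$, so $\|Z_k\|_{L^2}\le ky$. Therefore $|H_k|\le|H_{k-1}|+y+Ly$ w.o.p. □

Call a Lipschitz map $u:\mathbb R^d\to\mathbb R^d$ with mean zero *$\rho$-small* if

$$\nabla u=\mathrm{Diag}(\zeta)+R,\qquad \|R\|_2\le\rho,\quad|\zeta_i|\le1,\quad\mathbb E\zeta_i^2\le\rho^2.$$

For any matrix $M$ with $d$ columns, the Poincaré inequality then gives

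$$\mathbb E|Mu|^2\le\mathbb E|M\nabla u|^2\le4\rho^2|M|^2. \tag{5}$$

Each $h_l^0$ is 1-small. Put $u_l=h_l-h_l^0$.

**Lemma B.3.** *W.o.p., $\|z_l-z^0_l\|_\infty+\|u_l\|_\infty\lesssim\gamma$, and $D_kD_l=D_l$ for $k\le l$. Moreover $\Pr(D_g\ne D_g^0)\lesssim\gamma$, and $u_l$ is $K\sqrt\gamma$-small.*

*Proof.* Apply Lemma B.2 to $Z_k=(z_k-z_k^0)_i$ and $H_k=u_{k,i}$. Here $Y_k=(W_kh_{k-1})_i$ has mean zero and is $2\gamma$-Lipschitz, so we may take $y\lesssim\gamma$. By (4), w.o.p. $D_{l,i}=\mathbb 1[x_i>t_l]$ unless $|x_i-t_l|\le K\gamma<\tau$. This gives both claims on gates. Finally, $\nabla u_l$ is within $2L\gamma$ of the diagonal matrix $D_l\cdots D_1-D_l^0$. □

Define the good set

$$\mathcal G=\{x:\ \|x\|_\infty<\Lambda,\ \max_l\|z_l-z_l^0\|_\infty<\tau\}.$$

Let $\chi=\chi_0(\|x\|_\infty/\Lambda)\,\chi_0(\max_l\|z_l-z_l^0\|_\infty/\tau)$, where $\chi_0$ is 1 on $[0,1/3]$, is 0 on $[2/3,\infty)$, and is linear in between. The cutoff $\chi$ has compact support in $\mathcal G$ and equals 1 w.o.p. It is $d^{O(1)}$-Lipschitz in $x$ and in the $W_l$.

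## C One Point Convexity

Fix $\theta\in\mathcal B_\gamma$. Let $\Delta_l=W_l-W_l^*$, $|\Delta|^2=\sum_l|\Delta_l|^2$ and $v_L=a-a^*$. From now on, unstarred network quantities are evaluated at $\theta_s=\theta^*+s(\theta-\theta^*)$, with $s\in[0,1]$. Dots refer to (2) in the direction $\theta-\theta^*$.

We often treat the gates as free variables. For a function $F(x,D)$, we write $\nabla F$ for the gradient in $x$ at fixed $D$, and

$$\partial_gF=F|_{D_g=1}-F|_{D_g=0}.$$

For a vector $\beta(D)$, the matrix $\partial\beta$ has columns $\partial_g\beta$. Inside probabilities and integrals, $D$ takes its true value $D(x)$.

**A modified backward pass.** Let $q_l^*$ be $\mathbb E[\chi b_l]$ computed at $\theta^*$, and let $\omega_l=W_{l+1}^{*\top}q^*_{l+1}$. Balance gives $\|\omega_l\|_\infty\le2\gamma$. Starting from $\lambda_L=a^*$, define

$$p_l=D_l\lambda_l,\qquad q_l=\mathbb E[\chi p_l],\qquad \lambda_{l-1}=p_l+W_l^\top(p_l-q_l)+\omega_{l-1}. \tag{6}$$

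At $s=0$ we have $p_l=b_l$ and $q_l=q_l^*$. Put

$$v_{l-1}=\Delta_l^\top q_l^*,\qquad r_L=sv_L,\qquad r_{l-1}=sv_{l-1}+W_l^\top(q_l-q_l^*).$$

Then $a=\lambda_L+r_L$ and $A_l^\top p_l=\lambda_{l-1}+r_{l-1}$ for $l\ge2$. Unrolling (2) gives the exact identity

$$\dot f=\langle v_L,h_L\rangle+\sum_{l=1}^L\Big(\langle p_l,\Delta_lh_{l-1}\rangle+\langle r_l,\dot h_l\rangle-\langle\lambda_l,\dot\mu_l\rangle\Big). \tag{7}$$

**The approximation.** Let $\xi_i=\xi(x_i)=\mathbb 1[x_i>t_L]-\Pr(X>t_L)$. Define

$$\Psi=\sum_{l=1}^L\langle\xi,\Delta_lh^0_{l-1}\rangle+\sum_{l=0}^L\langle v_l,h_l^0\rangle,\qquad N^2=|\Delta|^2+\sum_{l=0}^L|v_l|^2.$$

Neither depends on $s$, and $N\ge|\theta-\theta^*|$. Finally, let $\psi(D)$ be the vector of diagonal entries of $D_LA_L\cdots D_1A_1$.

**Lemma C.1.** *$N\lesssim\|\Psi\|_{L^2}$.*

**Lemma C.2.** *Let $\beta(D)\in\mathbb R^d$ be bounded by $d^{O(1)}$, with $\|\partial\beta\|_2\le\kappa$ w.o.p. for some $\kappa\ge\gamma$.*

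1. *For every fixed $v$, $|\langle v,\tilde\beta\rangle|\lesssim\kappa|v|$ w.o.p. and in $L^2$.*
2. *If $u$ is $\rho$-small with $\gamma\le\rho\le1$, then $\mathrm{sd}\langle\tilde\beta,Mu\rangle\lesssim\kappa\rho|M|$ for every fixed $M$.*

**Lemma C.3.** *W.o.p., $\|\partial\lambda_l\|_2+\|\partial p_l\|_2\lesssim1$. There are vectors $\beta_l(D)$, bounded by $d^{O(1)}$, such that w.o.p. $p_l=\psi+\beta_l$ and $\|\partial\beta_l\|_2\lesssim\gamma$. Moreover $|q_l-q_l^*|\lesssim|\Delta|$.*

**Lemma C.4.** *$|\dot\mu_l|\lesssim\sqrt\gamma|\Delta|$, and $\|\langle v,\dot h_l\rangle\|_{L^2}\lesssim\sqrt\gamma|v|$ for every fixed $v$.*

**Lemma C.5.** *$\mathrm{sd}\langle\tilde\psi-\xi,\Delta_lh^0_{l-1}\rangle\lesssim\sqrt\gamma|\Delta_l|$.*

*Proof of Theorem 3.4.* We claim that for every $s\in[0,1]$,

$$\|\dot f-\Psi\|_{L^2}\lesssim\sqrt\gamma\,N. \tag{8}$$

Both functions have mean zero, so it suffices to bound standard deviations term by term in (7).

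Lemma C.3 gives $|r_l|\lesssim N$, so Lemma C.4 handles $\langle r_l,\dot h_l\rangle$. Lemmas C.2–C.4 give $\mathrm{sd}\langle\lambda_l,\dot\mu_l\rangle\lesssim|\dot\mu_l|\lesssim\sqrt\gamma N$. The rest of $\dot f-\Psi$ consists of $\sum_{l=0}^L\langle v_l,u_l\rangle$, which is handled by (5), and the sum over $l$ of

$$\langle\Delta_l^\top(\mathbb Ep_l-q_l^*),h_{l-1}\rangle+\langle\tilde p_l,\Delta_lu_{l-1}\rangle+\langle\tilde p_l-\tilde\psi,\Delta_lh^0_{l-1}\rangle+\langle\tilde\psi-\xi,\Delta_lh^0_{l-1}\rangle.$$

We bound these four terms in order.

1. We have $\|\Delta_l\|_2\le2\gamma$ and $|q_l-q_l^*|\lesssim|\Delta|$, and $|\mathbb Ep_l-q_l|$ is negligible. As $h_{l-1}$ is 2-Lipschitz, the standard deviation is $\lesssim\gamma|\Delta|$.
2. Lemma C.2 with $\kappa\lesssim1$ and $\rho\lesssim\sqrt\gamma$ gives $\lesssim\sqrt\gamma|\Delta|$.
3. We may replace $p_l-\psi$ by $\beta_l$, since they agree w.o.p. Lemma C.2 with $\kappa\lesssim\gamma$ and $\rho=1$ gives $\lesssim\gamma|\Delta|$.
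4. This is Lemma C.5.

This proves (8). By Lemma C.1 and the choice of $C_0$, we get $\|\dot f-\Psi\|_{L^2}\le\|\Psi\|_{L^2}/10$.

The residual $e=f(\cdot,\theta)-f(\cdot,\theta^*)=\int_0^1\dot f\,ds$ obeys the same bound. Hence $N^2\lesssim\mathsf R(\theta)$. Also $\|\dot f-e\|_{L^2}\le\frac29\|e\|_{L^2}$ at $s=1$, so

$$\langle\mathbb EG,\theta-\theta^*\rangle=\mathbb E\big[e\,\dot f|_{s=1}\big]\ge\tfrac79\,\mathbb Ee^2\ge\mathsf R(\theta).\qquad\square$$

## D A Geometric Lemma

This section holds for every parameter in $\mathcal B_\gamma$. Functions $F(x,D)$ are locally Lipschitz in $x$ for each $D$.

For $g=(l,i)$, let $n_g(D)$ be row $i$ of $A_lD_{l-1}\cdots D_1A_1$, which is the gradient of $z_g$. For every vector $V$,

$$\sum_g\langle n_g,V\rangle^2\le4L|V|^2. \tag{9}$$

Let $S_g=\{x\in\mathcal G:z_g=0\}$. Let $\nu_g$ be surface measure on $S_g$ with density $\varphi/|n_g|$.

By (4), $|x_i-t_l|<\tau$ on $S_g$. So near $S_g$ the gates $(k,i)$ with $k<l$ are open, and $|n_g-e_i|\le2L\gamma$. Thus $S_g$ is locally a Lipschitz graph. Two surfaces $S_g,S_{g'}$ can meet only if they belong to different coordinates $i,j$. In that case $(x_i,x_j)\mapsto(z_g,z_{g'})$ is locally bi-Lipschitz, so they meet in codimension two. The same holds in the variables $(x,s)$ along a segment $\theta_s$.

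Hence exactly one gate switches at almost every surface point. For $F$ compactly supported in $\mathcal G$ and a smooth field $V$, the Gauss–Green theorem gives

$$\mathbb E[F\,\delta V]=\mathbb E\langle\nabla F,V\rangle+\sum_g\int\partial_gF\,\langle n_g,V\rangle\,d\nu_g. \tag{10}$$

If $F$ also depends on $s$ in a Lipschitz way, it shows that $\mathbb EF$ is absolutely continuous in $s$, with

$$\frac d{ds}\mathbb EF=\mathbb E\,\partial_sF+\sum_g\int\partial_gF\;\dot z_g\,d\nu_g. \tag{11}$$

Here $\partial_s$ is taken at fixed $(x,D)$.

**Lemma D.1** (Linear regions are thick). *For every gate $g$ and every $Q(x,D)$,*

$$\int Q^2d\nu_g\lesssim\mathbb E\big[Q^2+|\nabla Q|^2\big]+e^{-\Lambda}\sup_{\|x\|_\infty\le2\Lambda,\;D}Q^2.$$

*Proof.* **1. Localize.** Let $x'=x+\epsilon x''$, where $\epsilon=\tau/\Lambda$ and $x''$ is an independent standard Gaussian. Let $p(x,x')$ be the joint density. For each $x$, the event $\|x'-x\|_\infty\le\tau$ has probability at least $1/2$. With $S=S(x')=\{x\in S_g:\|x-x'\|_\infty\le\tau\}$, we get

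$$\int Q^2d\nu_g\le2\int dx'\int_{S}Q^2\,p\,\frac{d\mathcal H^{d-1}}{|n_g|}. \tag{12}$$

Fix $x'$ with $S$ nonempty. Call a gate $(k,j)$ *live* if $|x'_j-t_k|\le4\tau$. The gate $g$ is live, and each coordinate has at most one live gate. Set $\bar D_{k,j}=\mathbb 1[x'_j>t_k+4\tau]$, which vanishes on live gates. If $x\in S$ and $(k,j)$ is not live, then (4) gives $|z_{k,j}|>2\tau$ and $D_{k,j}=\bar D_{k,j}$.

**2. Choose a direction.** Let $J_k=A_k\bar D_{k-1}\cdots\bar D_1A_1$. If $(k,j)$ is live, then $\bar D_{k',j}=1$ for all $k'<k$. Stack row $j$ of $J_k$ over all live $(k,j)$. The result is within $2L^{3/2}\gamma\le1/2$, in spectral norm, of a matrix whose rows are distinct standard basis vectors. So there is a vector $X$, depending only on $x'$ and $g$, with

$$|X|\le2,\qquad (J_kX)_j=\mathbb 1[(k,j)=g]\quad\text{for all live }(k,j).$$

For $x\in S$ and $0\le t\le\tau/4$, we claim that

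$$z_k(x-tX)=z_k(x)-tJ_kX,\qquad h_k(x-tX)=h_k(x)-t\bar D_kJ_kX,$$

and that no gate changes. The first identity at layer $k$ follows from the second at layer $k-1$. Given the first, there are three cases.

- A gate that is not live has its input moved by at most $4t\le\tau$, so it keeps its value $\bar D_{k,j}$.
- A live gate other than $g$ has its input unchanged.
- The gate $g$ has input $-t$, so it stays closed.

In each case the second identity holds, and the claim follows by induction.

**3. Integrate.** Since $z_g(x-tX)=-t$, the map $(x,t)\mapsto x-tX$ is injective on $S\times[0,\tau/4]$. Its Jacobian is $|\langle n_g,X\rangle|/|n_g|=1/|n_g|$. Apply

$$q(0)\le\int_0^{\tau/4}(4q/\tau+|q'|)\,dt$$

to $q=Q^2p$ along each segment. Then (12) is at most

$$2\,\mathbb E\Big[\big((4/\tau+|Z|)Q^2+4|Q||\nabla Q|\big)\mathbb 1_{\|x\|_\infty\le2\Lambda}\Big],\qquad Z=\langle X,\nabla_x\log p\rangle.$$

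Given $x'$, the variable $Z$ is a centered Gaussian with variance $(1+\epsilon^{-2})|X|^2\lesssim1$. So $\mathbb E[|Z|\mathbb 1_{|Z|>K}]\le e^{-\Lambda}$ for a suitable $K$, and the lemma follows. □

Define

$$\Gamma(F)=|\nabla F|^2+\sum_g\big(|\partial_gF|^2+|\nabla\partial_gF|^2\big).$$

In the next two lemmas, $F$ and $\nabla F$ are tame uniformly in $D$.

**Lemma D.2** (Poincaré inequality with jumps). *$\mathrm{Var}\,F\le K\,\mathbb E\Gamma(F)+\mathrm{negligible}$.*

*Proof.* Replacing $F$ by $\chi F$ changes both sides negligibly. So assume that $F$ is compactly supported in $\mathcal G$ and bounded by $d^{O(1)}$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Put $H=P_\epsilon[F(\cdot,D(\cdot))]$ and $V=\int_0^\infty\nabla P_tH\,dt$. Then $\delta V=\tilde H$ and $|V|\le\frac\pi2\sup|F|$. The Hermite expansion gives $\mathbb E|V|^2+\mathbb E|\nabla V|^2=\mathrm{Var}\,H$.

Apply Lemma D.1 to $Q=\langle n_g,V\rangle$ and sum over $g$, using (9) for $V$ and for each of its partial derivatives. Apply it also to $Q=\partial_gF$. For a negligible $\iota$, this yields

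$$\sum_g\int\langle n_g,V\rangle^2d\nu_g\lesssim\mathrm{Var}\,H+\iota,\qquad\sum_g\int(\partial_gF)^2d\nu_g\lesssim\mathbb E\Gamma(F)+\iota.$$

By (10) and Cauchy–Schwarz, $\mathrm{Cov}(F,H)^2\lesssim(\mathbb E\Gamma(F)+\iota)(\mathrm{Var}\,H+\iota)$. Let $\epsilon\to0$. □

**Lemma D.3** (Concentration). *If $\Gamma(F)\le1$ w.o.p., then $|\tilde F|\lesssim1$ w.o.p.*

*Proof.* Let $\Phi$ be a fixed smooth function that increases from 0 to 1 on $[0,1]$ and is constant elsewhere. For $w\ge1$, put $H=\Phi((F-t)/w)$. Where $\Gamma(F)\le1$, the chain rule gives

$$|\nabla H|=O(1/w),\qquad|\partial_gH|+|\nabla\partial_gH|=O(1/w)\,(|\partial_gF|+|\nabla\partial_gF|).$$

On that event the left sides vanish if $F<t-1$. When $t$ is at least the median of $F$, Lemma D.2 therefore gives

$$\tfrac12\Pr(F\ge t+w)\le\mathrm{Var}\,H\le Kw^{-2}\Pr(F\ge t-1)+\mathrm{negligible}.$$

Take $w^2=8K$ and iterate $\lceil\Lambda\rceil$ times. Do the same for $-F$. Then $F$ is within $K$ of its median w.o.p., and by tameness so is $\mathbb EF$. The failure probability has grown by a factor $d^{O(1)}$. □

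## E Proofs for Section C

Recursion (2), and the fact that centering contracts $L^2$, give

$$\|\dot z_l\|_{L^2}+\|\dot h_l\|_{L^2}\lesssim|\Delta|,\qquad|\nabla\dot z_l|\lesssim|\Delta|,\qquad\|\nabla\dot z_l\|_2\lesssim\gamma. \tag{13}$$

The last two bounds hold for every $D$.

### E.1 Proof for Lemma C.1

Let $q=c\,\xi+\sum_{l=0}^Lc_l\phi_l$ and $t_0=-1$. The function $q$ is affine on each interval $(t_l,t_{l+1})$, $0\le l\le L$. By Lemma B.1, these intervals have length and Gaussian density at least $1/K$. So the slopes and endpoint values of $q$ on them are $\lesssim\|q\|_{L^2}$.

Now $c_0$ is the first slope, $c_l$ is the change of slope at $t_l$, and $c$ is the jump at $t_L$. Hence the Gram matrix of the centered functions $\xi,\phi_0,\dots,\phi_L$ is at least $I/K$.

Since $\mathrm{diag}(\Delta_l)=0$, $\Psi$ is the orthogonal sum of the functions $\sum_lv_{l,i}\phi_l(x_i)$ and, for $i<j$,

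$$\sum_l\big(\Delta_{l,ij}\,\xi(x_i)\phi_{l-1}(x_j)+\Delta_{l,ji}\,\phi_{l-1}(x_i)\xi(x_j)\big).$$

Apply the Gram bound to the first kind, and its tensor square to the second. □

### E.2 Proof for Lemma C.2

W.o.p., $\Gamma(\langle v,\beta\rangle)=|(\partial\beta)^\top v|^2\le\kappa^2|v|^2$. Lemma D.3 gives the first part.

For $F=\langle\tilde\beta,Mu\rangle$, w.o.p.,

$$\Gamma(F)\le2\sum_j(\rho^2+\zeta_j^2)(M^\top\tilde\beta)_j^2+\kappa^2\big(|Mu|^2+|M\nabla u|^2\big).$$

By the first part, $|(M^\top\tilde\beta)_j|\lesssim\kappa|Me_j|$ w.o.p. Together with (5), this gives $\mathbb E\Gamma(F)\lesssim\kappa^2\rho^2|M|^2$. Apply Lemma D.2. □

### E.3 Proof for Lemma C.3

By (6), $|\lambda_l|=O(\sqrt d)$ for all $D$. Put $\vartheta_L=a^*-\mathbf 1$, and $\vartheta_l=\lambda_l-p_{l+1}$ for $l<L$.

**1. Derivatives in the gates.** We show by downward induction that $\|\lambda_l\|_\infty\le2$ w.o.p. Suppose this holds for all layers $k\ge l$. The block of $\partial p_l$ belonging to layer $k\ge l$ is

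$$D_lA_{l+1}^\top\cdots D_{k-1}A_k^\top\,\mathrm{Diag}(\lambda_k),$$

and the other blocks vanish. So $\|\partial p_l\|_2\le4\sqrt L$.

Lemma C.2, applied to the columns of $W_l$, gives $\|\vartheta_{l-1}\|_\infty\le K\gamma$, with the same $K$ at every step. Hence $\|\lambda_{l-1}\|_\infty\le1+LK\gamma\le2$, which closes the induction. We also obtain $\|\partial\lambda_l\|_2\lesssim1$ and $\|\partial\vartheta_l\|_2\lesssim\gamma$.

**2. The vectors $\beta_l$.** Let $\pi_l=D_l\cdots D_L\mathbf 1$, and set

$$\beta_l=(p_l-\pi_l)-(\psi-\pi_1).$$

By Lemma B.3, $\pi_l=\pi_1$ w.o.p., so $p_l=\psi+\beta_l$ w.o.p. Since $p_l-\pi_l=\sum_{k\ge l}D_l\cdots D_k\vartheta_k$, step 1 gives $\|\partial(p_l-\pi_l)\|_2\lesssim\gamma$.

The block of $\partial\psi$ belonging to layer $k$ is the entrywise product $U\circ V^\top$, where

$$U=D_LA_L\cdots D_{k+1}A_{k+1},\qquad V=A_kD_{k-1}\cdots D_1A_1.$$

Replacing every $A$ by $I$ gives the same block of $\partial\pi_1$. Schur's inequality $\|U\circ V^\top\|_2\le\|U\|_2\|V\|_2$ now yields $\|\partial(\psi-\pi_1)\|_2\lesssim\gamma$.

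**3. The means.** By (11) and downward induction, each $q_l$ is Lipschitz in $s$. At fixed gates, $\partial_sp_L=0$ and

$$\partial_sp_{l-1}=D_{l-1}\big(A_l^\top\partial_sp_l+\Delta_l^\top(p_l-q_l)-W_l^\top q_l'\big).$$

Lemma C.2 gives $\mathbb E|\Delta_l^\top(p_l-q_l)|\lesssim|\Delta|$. Hence

$$\mathbb E|\partial_sp_l|\le K|\Delta|+2\gamma\sum_{k>l}|q_k'|.$$

Apply (11) to $F=\chi\langle v,p_l\rangle$ with $|v|=1$. The term containing $\partial_s\chi$ is a negligible multiple of $|\Delta|$. The surface term is at most

$$\Big(\sum_g\int\langle v,\partial_gp_l\rangle^2d\nu_g\Big)^{1/2}\Big(\sum_g\int\dot z_g^2\,d\nu_g\Big)^{1/2}\lesssim|\Delta|,$$

by Lemma D.1, step 1 and (13). Thus $|q_l'|\le K|\Delta|+2L\gamma\max_{k>l}|q_k'|$. It follows that $|q'_l|\le2K|\Delta|$ for all $l$. Integrate in $s$. □

### E.4 Proof for Lemma C.4

**1. The bound on $\dot\mu_l$.** Let $\dot z^0_l$ be given by (2) at $W=0$, in the same direction $\Delta$. The variable $(\Delta_kh^0_{k-1})_i$ has mean zero and is independent of $x_i$. By induction, $\mathbb E[D_l^0\dot z_l^0]=0$ and

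$$\dot z_l^0=\sum_{k\le l}D^0_{l-1}\cdots D_k^0\,\Delta_kh^0_{k-1}.$$

So w.o.p. $|\dot z_{l,i}^0|^2\lesssim\sum_k|\Delta_k^\top e_i|^2$. Lemma B.3 then gives $\|(D_l-D_l^0)\dot z_l^0\|_{L^2}\lesssim\sqrt\gamma|\Delta|$.

Let $y_l=D_l\dot z_l-D_l^0\dot z_l^0$, with $y_0=0$. Then

$$y_l=D_l\big(\tilde y_{l-1}+\Delta_lu_{l-1}+W_l\dot h_{l-1}\big)+(D_l-D_l^0)\dot z_l^0.$$

By (5) and (13), $\|y_l\|_{L^2}\le\|y_{l-1}\|_{L^2}+K\sqrt\gamma|\Delta|$. Finally, $\dot\mu_l=\mathbb Ey_l$.

**2. The bound on $\dot h_l$.** Let $F=\langle v,\dot h_l\rangle$ with $|v|=1$. It has mean zero. For $g=(k,j)$ with $k\le l$,

$$\partial_gF=c_g\dot z_g,\qquad c_g=(A_{k+1}^\top D_{k+1}\cdots A_l^\top D_lv)_j,\qquad\sum_gc_g^2\le4L.$$

By (13), $\Gamma(F)\lesssim\gamma^2+\max_{k\le l}\|\dot z_k\|_\infty^2$. By Lemma D.3, it suffices to show that $\|\dot z_k\|_\infty\le\sqrt\gamma$ w.o.p. for every $k$.

Suppose this holds for $k<l$. Then $|\langle v,\dot h_k\rangle|\lesssim\sqrt\gamma|v|$ w.o.p. for $k<l$ and each fixed $v$. So for $k\le l$, the variable

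$$Y_k=(\Delta_kh_{k-1}+W_k\dot h_{k-1})_i$$

is $\lesssim\gamma$, both w.o.p. and in $L^2$. Lemma B.2, with $Z_k=\dot z_{k,i}$ and $H_k=\dot h_{k,i}$, gives $\|\dot z_l\|_\infty\le K\gamma\le\sqrt\gamma$. □

### E.5 Proof for Lemma C.5

Write $u=u_L$, $y=\Delta_lh^0_{l-1}$ and $\alpha_i=|\Delta_l^\top e_i|$. Then $y_i$ does not depend on $x_i$. Also $|\nabla y_i|\le\alpha_i$, and $|y_i|\lesssim\alpha_i$ w.o.p.

We have $\psi_i-\mathbb 1[x_i>t_L]=\partial u_i/\partial x_i$, and this has mean $\mathbb E[x_iu_i]$. Therefore

$$\langle\tilde\psi-\xi,y\rangle=\langle w,y\rangle-\delta U,\qquad w_i=x_iu_i-\mathbb E[x_iu_i],\quad U_i=u_iy_i.$$

By Lemma B.3, $\mathbb E[U_i^2+|\nabla U_i|^2]\lesssim\gamma\alpha_i^2$. So (3) gives $\mathbb E(\delta U)^2\lesssim\gamma|\Delta_l|^2$.

Next, $\nabla w=\mathrm{Diag}(u)+\mathrm{Diag}(x)\nabla u$. So w.o.p., simultaneously for all vectors $v$,

$$|(\nabla w)^\top v|^2\lesssim\sum_i(\gamma+\zeta_i^2)v_i^2,\qquad\text{where }\mathbb E\zeta_i^2\lesssim\gamma.$$

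Taking $v=y$ gives $\mathbb E|(\nabla w)^\top y|^2\lesssim\gamma|\Delta_l|^2$. Taking for $v$ the columns of $\Delta_l$, the Poincaré inequality gives

$$\mathbb E|(\nabla y)^\top w|^2\le\mathbb E|\Delta_l^\top w|^2\lesssim\gamma|\Delta_l|^2.$$

One more use of the Poincaré inequality gives $\mathrm{Var}\langle w,y\rangle\lesssim\gamma|\Delta_l|^2$. □

## F Proofs for Section 3

### F.1 Proof for Lemma 3.3

With probability $1-Le^{-\Omega(d)}$, all $\|W_l^*\|_2\le4\gamma^2$. Write $c_l(\theta)=\mathbb Eb_l$, so that $|c_l|\le3\sqrt d$ on $\mathcal B_\gamma$.

Let $\theta^{l,j}$ be $\theta^*$ with column $j$ of $W_l^*$ set to zero. Conditionally on $\theta^{l,j}\in\mathcal B_\gamma$, the variable $\langle W_l^*e_j,c_l(\theta^{l,j})\rangle$ is a centered Gaussian with variance at most $9\gamma^4$. So with probability at least $1-1/d$, the norm bounds hold and all these variables are at most $\gamma/2$ in absolute value. We work on this event.

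We prove balance by downward induction. Suppose it holds for the layers above $l$. Run (6) down to layer $l$, on the segment from $\theta^*$ to $\theta^{l,j}$. For layers $k\ge l$, steps 1 and 3 of E.3 use only the balance already established. They give $|q_k-q_k^*|\lesssim1$.

Here $v_k=0$ for $k\ge l$, so $|r_k|\lesssim1$. We have $b_L=p_L$ and

$$b_k-p_k=D_k\big(A_{k+1}^\top(b_{k+1}-p_{k+1})+r_k\big).$$

Thus $|b_l-p_l|\lesssim1$, and so $|c_l(\theta^{l,j})-c_l(\theta^*)|\lesssim1$. Therefore

$$|\langle W_l^*e_j,c_l(\theta^*)\rangle|\le\gamma/2+K\gamma^2\le\gamma.\qquad\square$$

### F.2 Proof for Lemma 3.5

**1. Exact means.** We have $|h_l|\le2(|x|+\sqrt d)$. So (2) and (13) give $|\nabla_\theta f|\lesssim\sqrt d\,(|x|+\sqrt d)$ on $\mathcal B_\gamma$. The residual is therefore $|\theta-\theta^*|$ times a tame function, which proves the first claim. Also $|\nabla_\theta f|\lesssim d$ w.o.p. Hence

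$$\mathbb E|G|^2\le Kd^2\mathsf R+\mathrm{negligible}\cdot|\theta-\theta^*|^2,$$

and Theorem 3.4 absorbs the last term.

**2. Estimated means.** Let hats denote quantities computed with the batch average $\mathbb E_m$. In any unit direction,

$$\hat h_l-h_l=(1-\mathbb E_m)\big(\sigma(\hat z_l)-\sigma(z_l)\big)-\mathbb E_mh_l,$$

$$\dot{\hat h}_l-\dot h_l=(1-\mathbb E_m)\big(\hat D_l(\dot{\hat z}_l-\dot z_l)+(\hat D_l-D_l)\dot z_l\big)-\mathbb E_m\dot h_l.$$

The operator $1-\mathbb E_m$ contracts the empirical $L^2$ norm. As in Lemma B.2, we sum the errors first on the batch and then at an arbitrary input. This gives

$$\sup_x|\hat h_l-h_l|\lesssim\max_k|\mathbb E_mh_k|.$$

It also bounds $|\dot{\hat f}-\dot f|$ by $d^{O(1)}$ times the largest of $|\mathbb E_mh_k|$, $|\mathbb E_m\dot h_k|$, $|(\hat D_k-D_k)\dot z_k|$, and the empirical $L^2$ norm of the last. The first two are averages of independent centered vectors. They have size $d^{O(1)}m^{-1/2}$ in every fixed $L^p$.

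To bound the gate errors, we claim that $\Pr(x\in\mathcal G,\ |z_{l,i}|\le t)\le2t$ for $t\le\tau$. Take two such points on a line parallel to $e_i$. Both have $|x_i-t_l|\le2\tau$, and both have $z_{k,i}\ge7\tau$ for $k<l$. Since $z_k$ is 2-Lipschitz, these lower gates stay open between the two points. So $z_{l,i}$ has slope at least $1/2$ there, and the points are at most $4t$ apart. This proves the claim.

Take $t=m^{-1/4}$. A given input, in the batch or not, has a wrong gate with probability at most $d^{O(1)}m^{-1/4}+\mathrm{negligible}$. (If $t>\tau$ this bound is trivial.) By Cauchy–Schwarz and a sum over coordinate directions,

$$\mathbb E|\nabla_\theta\hat f-\nabla_\theta f|^4\le d^{O(1)}m^{-1/8}+d^{-\omega(1)},\qquad\mathbb E|\hat f-f|^4\le d^{O(1)}m^{-2}.$$

Finally, apply Cauchy–Schwarz to

$$\hat G-G=(\hat f-f)\nabla_\theta\hat f+\big(f-f(\cdot,\theta^*)\big)(\nabla_\theta\hat f-\nabla_\theta f).\qquad\square$$

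## G Hardness without Centering

We prove Theorem 3.2. Notation in this section is local. As in [DV21], the reduction may sample and compute with real numbers.

Let $d=\lceil n^{14/\alpha}\rceil$, so that $\gamma\sqrt d\ge n^{14}$. Suppose a learner exists, and let $n^c$, with $c\ge1$, bound its running time. Take $k$ and $\mathsf P$ from Assumption 2.2 for the exponent $c+1$. Put $\kappa=\gamma/n^2$. Let $M=1$ for the first claim of the theorem, and $M=\lfloor\gamma^2d/n^3\rfloor$ for the second.

### G.1 The teacher

We use three disjoint sets of coordinates:

- $n$ *input* coordinates, split into nearly equal blocks $V_1,\dots,V_k$;
- $2n+2^kM$ *work* coordinates;
- a *reservoir* $R$ of $\lfloor d/2\rfloor$ coordinates.

Set $a=\mathbf 1$. All rows of the $W_l$ not described below are zero. After the first layer, a zero row leaves its coordinate unchanged.

**Layer 1** has $W_1=0$ and computes $\sigma(x)$. Every later layer can read

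$$\rho=\frac{\sqrt{2\pi}}{|R|}\sum_{j\in R}\sigma(x_j)$$

through a row of norm $O(d^{-1/2})$. We have $|\rho-1|\le1/n$ except with probability $e^{-\Omega(n)}$, so $\rho$ serves as a bias.

**Layer 2** subtracts $n\rho$ from every work coordinate. Except with probability $e^{-\Omega(n)}$, they all become zero. We describe the remaining layers on this event. Layer 2 also subtracts $t\rho$ from every input coordinate, where $\Pr(\mathcal N(0,1)>t)=1/n$. These coordinates now hold $y_i=\sigma(x_i-t\rho)$.

**Layer 3** selects at most one coordinate in each block. For $i\in V_j$, let

$$u_i=y_i-\sum_{i'\in V_j\setminus\{i\}}y_{i'},\qquad Z_i=\sigma(u_i)-\sigma(u_i-\rho/n).$$

The layer writes $\kappa\sigma(u_i)$ and $\kappa\sigma(u_i-\rho/n)$ on two work coordinates. Note that $0\le Z_i\le\rho/n$, and that each block has at most one nonzero $Z_i$.

**Layer 4** is the only one that depends on the seed $s$. For each $\beta\in\mathsf P^{-1}(1)$, it writes $\kappa^2M^{-1/2}N_\beta$ on $M$ unused work coordinates, where

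$$N_\beta=\sigma\Big(\sum_{j=1}^k\ \sum_{i\in V_j:\,s_i=\beta_j}Z_i-(k-1)\frac\rho n\Big).$$

**The weights are admissible.** No coordinate reads itself through a $W_l$, so the diagonals vanish. With constants depending on $k$,

$$|W_2|=O\big(n\sqrt{(n+M)/d}\big),\qquad|W_3|=O(\kappa n),\qquad|W_4|=O(\kappa\sqrt n).$$

All three are $o(\gamma)$, so the teacher lies in $\mathcal B_\gamma$. When $M=1$, every column has $\ell_1$ norm $O(n^2/d+\kappa n)\le\gamma/2$. Then $\|b_l\|_\infty\le2$ for every input, and the teacher is balanced.

**The output.** Define

$$w(x)=\sigma\Big(\sum_iZ_i-(k-1)\rho/n\Big),$$

which does not depend on the seed. If $w=0$, every $N_\beta$ vanishes. If $w>0$, each block has exactly one nonzero $Z_i$, and their indices form a tuple $S(x)\in V_1\times\dots\times V_k$. In this case $N_\beta=w$ for $\beta=s_{S(x)}$. Any other $\beta$ misses a block, so $N_\beta=0$. Hence

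$$f(x)=f_0(x)+\kappa^2\sqrt M\,w(x)\,\mathsf P(s_{S(x)}), \tag{14}$$

where $f_0$ can be computed without the seed.

When $|\rho-1|\le1/n$, the Gaussian tails at $t\rho$ and at $t\rho+\rho/n$ are both $(1+o(1))/n$. So with probability $(1+o(1))k^{-k}/e$, each block has exactly one positive $y_i$, and this $y_i$ exceeds $\rho/n$. Then $w=\rho/n$. For large $n$,

$$\Pr\big(w\ge1/(2n)\big)\ge k^{-k}/3. \tag{15}$$

### G.2 The reduction

We are given $n^{c+1}$ tuples, each with a bit. Keep those in $V_1\times\dots\times V_k$. They are independent and uniform on that set. With probability $1-o(1)$, there are at least $n^c+n$ of them.

To produce an example, draw a Gaussian $x$.

- If $w(x)=0$, label it $f_0(x)$.
- Otherwise take an unused tuple $S$, with its bit $b$. Swap coordinates within each block so that $S(x)=S$. Label the result $f_0(x)+\kappa^2\sqrt M\,w(x)\,b$.

The function $w$ is invariant under permutations within blocks, and $S(x)$ is equivariant. So the inputs produced are independent standard Gaussians.

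Run the learner on these examples. Then produce $n$ further examples, and take the first with $w\ge1/(2n)$. By (15), one exists with probability $1-o(1)$. Accept if the hypothesis predicts its label with error less than $\kappa^2\sqrt M/(4n)$.

If the bits are independent and fair, the test label is equally likely to take either of two values at distance at least $\kappa^2\sqrt M/(2n)$. So we accept with probability at most $1/2$.

If the bits are $\mathsf P(s_S)$, then by (14) all labels agree with the teacher with probability $1-o(1)$. The learner then reaches its promised error $\varepsilon$ with probability at least $0.9-o(1)$. By (15) and Markov's inequality, such a hypothesis fails the test with probability at most

$$o(1)+O\Big(\frac{\varepsilon n^{10}}{\gamma^4M}\Big).$$

Since $d^\alpha\ge n^{14}$, this is $o(1)$ for $M=1$ and $\varepsilon=\gamma^4d^{-\alpha}$. It is also $o(1)$ for $M=\lfloor\gamma^2d/n^3\rfloor$ and $\varepsilon=\gamma^6d^{1-\alpha}$.

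The advantage is thus at least $0.4-o(1)>1/3$, which contradicts Assumption 2.2. □
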